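# Admissible Degrees of Freedom of Non-Central Multivariate Gamma Distributions in Terms of Ranks

Claude

*Autonomous unpublished manuscript*

The $p$-variate non-central gamma distribution with covariance matrix $\Sigma$ and non-centrality matrix $\Delta$ of rank $k$ is shown to exist for all real degrees of freedom $\nu\ge d-1$. Here $d$ is the largest rank of certain blocks of $(\Sigma,\Delta)$, whatever the dimension $p$. For the class with given bounds $k<d$ and sufficiently large $p$, the common admissible values are exactly $\{k,\dots,d-1\}\cup[d-1,\infty)$. All $\nu\ge m+k$ are admissible for every "$m$-factorial" $\Sigma$, including imaginary factors and an indefinite diagonal part, and for no signature can this bound be lowered beyond $m+k-1$. For real factors and a non-negative diagonal part, the common admissible values are determined for all $p\ge m(m-1)/2+(m-1)k$. For unrestricted $\Sigma$ we obtain two bounds for the threshold, which coincide for $k\ge p-2$ but not in general.

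## 1. Introduction and Notation

We write $|B|$ for the determinant of $B$, $\operatorname{etr}B=\exp(\operatorname{tr}B)$, and $[x]$ for the integer part of $x$. For symmetric matrices, $B\ge0$ and $B>0$ mean positive semi-definite and positive definite. "Lt" stands for "Laplace transform". Throughout, $\nu=2\alpha>0$, and $\Sigma\ge0$, $\Delta\ge0$ are real $(p\times p)$-matrices except in section 7.

The $\Gamma_p(\alpha,\Sigma,\Delta)$-distribution of Royen [15], which extends that of Krishnamoorthy and Parthasarathy [9], is defined by the Lt

$$\hat g(T;\alpha,\Sigma,\Delta)=|I+\Sigma T|^{-\alpha}\operatorname{etr}\big(-T(I+\Sigma T)^{-1}\Delta\big),\qquad T=\operatorname{diag}(t_1,\dots,t_p)\ge0. \tag{1.1}$$

The value $\nu$ is called *admissible* for $(\Sigma,\Delta)$ if (1.1) is the Lt of a probability measure on $[0,\infty)^p$. It is admissible for a class if it is admissible for every pair in the class. We put

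$$\mathcal W_r=\{0,1,\dots,r-1\}\cup[r-1,\infty),\qquad p_{r,k}=\tfrac12r(r+1)+rk,$$

and the value $0$ is always omitted from sets of admissible values.

All integers $\nu\ge\operatorname{rank}\Delta$ are admissible by the Gaussian construction. So are all real $\nu\ge p-1$, because the non-central Wishart distribution then exists. Its existence problem is completely solved, see [4], [7], [10], [11]. For its diagonal much less is known.

For $\Delta=0$ all $\nu\ge[(p-1)/2]$ are admissible [16], and necessary conditions follow from the arguments of Brändén [3] and of Scott and Sokal [18]. Wei [19] gives a bound in terms of the number of variables for general hyperbolic polynomials. Salazar [17] gives a bound in terms of the treewidth for spanning-tree polynomials.

According to [15], the complexity of the distribution is governed by two ranks. One is $k=\operatorname{rank}\Delta$. The other is the rank $m$ in an "$m$-factorial" representation $\Sigma=V+AA^T$, where $V$ is diagonal and the columns of $A$ are real or pure imaginary. For $V>0$ and real $A$, the values $\nu\ge m+k-1$ are shown there to be admissible if $k\le1$. With imaginary columns, the condition given in [15] for $\Delta=0$ is $\nu>m-1\ge[(p-1)/2]$, which still grows with $p$.

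Here the dimension is replaced by a rank for all pairs $(\Sigma,\Delta)$.

**Definition.** Let $d_j$ be the rank of the matrix formed by the rows $j,\dots,p$ of the first $j$ columns of $\Sigma$ and of all columns of $\Delta$. The *order* of $(\Sigma,\Delta)$ is $d(\Sigma,\Delta)=\max_jd_j$. The coordinates may be renumbered beforehand.

Section 3 shows that all $\nu\ge d-1$ are admissible, and section 4 that this criterion is exact for the class of given order. Section 5 treats $m$-factorial matrices. There a second construction shows that the highest gap of the Wishart parameter set closes as soon as fewer than $p_{m,k}$ coordinates are observed. Section 6 contains the consequences for unrestricted $\Sigma$, and section 7 the complex case.

The existence problem is not solved completely. With imaginary factors an interval of length one remains undecided in general, and for unrestricted $\Sigma$ the exact threshold is found only for special $(p,k)$.

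## 2. Some Preliminaries

The following two classical results are used.

**(G)** (Gindikin [6], see also [5], chapter VII.) The function $|I_r+S|^{-\gamma}$, $\gamma\ge0$, is the Lt of a random real matrix $W\ge0$ if and only if $2\gamma\in\mathcal W_r$. For complex Hermitian matrices the condition is $\gamma\in\mathcal W_r$.

**(L)** (Landau and Pringsheim, see [20], chapter II, section 5.) Let $f$ be real-analytic on an open convex set $\Omega\subset\mathbb R^q$. If the Lt of a positive measure on $\mathbb R^q$ is finite and equal to $f$ on a non-empty open subset of $\Omega$, then this holds on all of $\Omega$. The case $q>1$ follows from $q=1$ along segments.

Formula (1.1) is also used for non-diagonal arguments $S\ge0$. Let $\Sigma=\Sigma'+\Sigma''$ with $\Sigma',\Sigma''\ge0$, and let $S=T(I+\Sigma''T)^{-1}\ge0$. Then

$$(I+\Sigma'S)(I+\Sigma''T)=I+\Sigma T,\qquad S(I+\Sigma'S)^{-1}=T(I+\Sigma T)^{-1},$$

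and therefore

$$\hat g(T;\alpha,\Sigma,\Delta)=|I+\Sigma''T|^{-\alpha}\,\hat g(S;\alpha,\Sigma',\Delta). \tag{2.1}$$

For $\beta,c\ge0$, the function $(1+s)^{-\beta}\exp(-cs/(1+s))$ is the Lt of the univariate non-central gamma distribution. This is a Poisson mixture of gamma distributions, where shape zero means the unit mass at zero.

**Lemma 1.** The admissibility of $\nu$ is preserved

(a) under passage to margins and under limits of the pairs $(\Sigma,\Delta)$;

(b) if a diagonal matrix $V\ge0$ is added to $\Sigma$;

(c) in both directions under the replacement of $(\Sigma,\Delta)$, $\Sigma>0$, by
$$\tilde\Sigma=(\Sigma^{-1}+T_0)^{-1},\qquad\tilde\Delta=\tilde\Sigma\Sigma^{-1}\Delta\Sigma^{-1}\tilde\Sigma,$$
where $T_0\ge0$ is diagonal.

**Proof.** Part (a) follows by setting some $t_j=0$ and from the continuity theorem for the Lt.

For (b) let $Y$ have the $\Gamma_p(\alpha,\Sigma,\Delta)$-distribution. By (2.1),

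$$\hat g(T;\alpha,\Sigma+V,\Delta)=E\prod_j(1+v_{jj}t_j)^{-\alpha}\exp\Big(-\frac{t_jY_j}{1+v_{jj}t_j}\Big),$$

which is a mixture of Lts.

For (c) note that (1.1) is a constant multiple of

$$|\Sigma^{-1}+T|^{-\alpha}\operatorname{etr}\big((\Sigma^{-1}+T)^{-1}\Sigma^{-1}\Delta\Sigma^{-1}\big).$$

Hence the replacement is an exponential tilting by $T_0$. It can be reversed, since by (L) the Lt of the tilted distribution is finite at $-T_0$. □

The next lemma is a known special case of the existence of the non-central Wishart distribution. Steps of this kind are used by Ahdida and Alfonsi [1] to simulate Wishart processes.

**Lemma 2.** Let $E\subset\mathbb R^p$ be a subspace of dimension at most $\nu+1$ which contains the vector $l$ and the range of $\Delta$. Then there is a random matrix $W\ge0$ with range in $E$ and

$$E\big(\operatorname{etr}(-SW)\big)=\hat g(S;\alpha,ll^T,\Delta),\qquad S\ge0.$$

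**Proof.** For $l=0$ take $W=\Delta$. Otherwise let $c\ge0$ be maximal with $\Delta-c\,ll^T\ge0$. This matrix is singular on $E$. Thus it equals $\sum_{i=1}^q\mu_i\mu_i^T$ with $\mu_i\in E$ and $q\le\dim E-1\le\nu$.

Take independent $N(0,\frac12)$-variables $\xi_i$ and an independent non-central gamma variable $\eta$ with shape $\alpha-q/2$ and non-centrality $c$. Put

$$W=\sum_{i=1}^q(\mu_i+\xi_il)(\mu_i+\xi_il)^T+\eta\,ll^T.$$

We have $S(I+ll^TS)^{-1}=S-Sll^TS/(1+l^TSl)$. Hence the summands have the Lts $\hat g(S;\frac12,ll^T,\mu_i\mu_i^T)$ and $\hat g(S;\alpha-\frac q2,ll^T,c\,ll^T)$. Their product is the asserted function. □

The law of $W$ depends continuously on $\Delta$, so it can be used as a transition kernel.

## 3. A Sufficient Condition Independent of the Dimension

The following construction refines the splitting into two blocks in [16]. The coordinates are generated one after another, and only the information required by the remaining ones is retained.

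**Theorem 1.** Every $\nu\ge d(\Sigma,\Delta)-1$ is admissible for $(\Sigma,\Delta)$.

**Proof.** Let $\Sigma=\sum_{j=1}^pl_jl_j^T$ be the Cholesky decomposition, with $l_j=0$ at a vanishing pivot. The vector $l_j$ is a linear combination of the first $j$ columns of $\Sigma$, and its first $j-1$ components vanish. The matrix $\Sigma_j=\sum_{i>j}l_il_i^T$ vanishes in its first $j$ rows and columns.

Let $P_j$ be the projection onto the coordinates $j,\dots,p$, with $P_{p+1}=0$. Let $E_j$ be the image under $P_j$ of the span of the first $j$ columns of $\Sigma$ and all columns of $\Delta$. Then

$$\dim E_j=d_j\le\nu+1,\qquad l_j\in E_j,\qquad P_{j+1}E_j\subset E_{j+1}.$$

Start with $\Delta_0=\Delta$. Given $\Delta_{j-1}$ with range in $E_j$, generate $W_j$ by lemma 2 from $l_j$ and $\Delta_{j-1}$. Put

$$X_j=(W_j)_{jj}\ge0,\qquad\Delta_j=P_{j+1}W_jP_{j+1}.$$

The range of $\Delta_j$ lies in $E_{j+1}$, so the construction can be continued.

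Lemma 2 and (2.1), with $\Sigma'=l_jl_j^T$ and $\Sigma''=\Sigma_j$, give

$$E\big(\hat g(T;\alpha,\Sigma_j,W_j)\mid W_1,\dots,W_{j-1}\big)=\hat g(T;\alpha,\Sigma_{j-1},\Delta_{j-1}). \tag{3.1}$$

Since $T$ is diagonal, $T(I+\Sigma_jT)^{-1}$ is block diagonal with the leading block $\operatorname{diag}(t_1,\dots,t_j)$. The first $j-1$ rows and columns of $W_j$ vanish. Consequently,

$$\hat g(T;\alpha,\Sigma_j,W_j)=e^{-t_jX_j}\,\hat g(T;\alpha,\Sigma_j,\Delta_j). \tag{3.2}$$

By (3.1) and (3.2), the expectation of $\exp(-\sum_{i\le j}t_iX_i)\,\hat g(T;\alpha,\Sigma_j,\Delta_j)$ does not depend on $j$. For $j=0$ it is (1.1). For $j=p$ it is the Lt of $(X_1,\dots,X_p)$. □

**Remarks.** The proof is an exact simulation method. Each of its $p$ steps requires at most $d-1$ normal variables and one non-central gamma variable.

Suppose that a covariance function on the real line has the form $\sum_{i=1}^du_i(s)v_i(t)$ for $s\ge t$. Then all its finite sections have order at most $d$ in the central case. By Kolmogorov's extension theorem, the corresponding gamma process exists for every $\nu\ge d-1$. This includes the stationary covariance functions with a rational spectral density whose denominator has degree $2d$.

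Theorem 1 also supplies the existence statement needed in Royen's proof of the Gaussian correlation inequality [14]. We repeat his short argument. Let $G(x;\alpha,\Sigma)$ denote the distribution function for $\Delta=0$.

**Corollary 1.** Let $\Sigma>0$ and $\nu\ge d(\Sigma,0)-1$. Split $x=(x',x'')$ and $\Sigma$ after any coordinate. Then

$$G(x;\alpha,\Sigma)\ge G(x';\alpha,\Sigma_{11})\,G(x'';\alpha,\Sigma_{22}).$$

**Proof.** Let $\Sigma(\tau)$, $0\le\tau\le1$, arise by multiplying the off-diagonal blocks by $\tau$. This only rescales rows or columns of the blocks defining the $d_j$, so the order does not increase.

Each principal minor $|\Sigma(\tau)_J|$ is a positive multiple of a product of factors $1-\tau^2\rho_i^2$ with canonical correlations $\rho_i$. Hence

$$\frac{\partial}{\partial\tau}|I+\Sigma(\tau)T|^{-\alpha}=|I+\Sigma(\tau)T|^{-\alpha-1}\sum_Jc_J(\tau)\prod_{j\in J}t_j,\qquad c_J=-\alpha\frac{\partial}{\partial\tau}|\Sigma(\tau)_J|\ge0.$$

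After division by $t_1\cdots t_p$, the right side is the Lt of a positive measure by theorem 1. Integration over $\tau$ shows that the difference of the two sides of the assertion is non-negative almost everywhere. By right continuity it is non-negative everywhere. □

## 4. A Necessary Condition and the Exact Set for a Given Order

Let $A$ and $N$ be real matrices with $r\ge1$ and $k$ columns and with rows $a_j^T$ and $n_j^T$. With

$$S=A^TTA=\sum_jt_ja_ja_j^T,\qquad B=A^TTN=\sum_jt_ja_jn_j^T,$$

the Woodbury identity gives

$$\hat g(T;\alpha,AA^T,NN^T)=|I_r+S|^{-\alpha}\operatorname{etr}\big(B^T(I_r+S)^{-1}B-N^TTN\big). \tag{4.1}$$

We call $(A,N)$ *complete* if the linear map $(t_1,\dots,t_p)\mapsto(S,B)$ is onto the space of all pairs with symmetric $S$. This space has dimension $p_{r,k}$. A complete pair with $p=p_{r,k}$ is given by the rows

$$(a_j;n_j)=(e_i;0),\qquad(e_i+e_l;0),\ i<l,\qquad(e_i;f_s), \tag{4.2}$$

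where $e_1,\dots,e_r$ and $f_1,\dots,f_k$ are the unit vectors of $\mathbb R^r$ and $\mathbb R^k$. For $k=0$ the next lemma is the argument of [3] and [18].

**Lemma 3.** If $(A,N)$ is complete and $\nu$ is admissible for $(AA^T,NN^T)$, then $\nu\in k+\mathcal W_r$.

**Proof.** Let $X$ have the Lt (4.1). By (L), this formula holds for all real diagonal $T$ with $I+S>0$.

Choose $T$ as a linear function of $(S,B)$, using a right inverse of the above map. The identity

$$\sum_jt_j(X_j-n_j^Tn_j)=\operatorname{tr}(SU)+2\operatorname{tr}(B^TH)$$

then defines a random symmetric matrix $U$ and a random $(r\times k)$-matrix $H$. They satisfy

$$E\big(\operatorname{etr}(-SU-2B^TH)\big)=|I+S|^{-\alpha}\operatorname{etr}\big(B^T(I+S)^{-1}B\big). \tag{4.3}$$

Fix $S>0$ and average (4.3) over matrices $B$ with independent $N_r(0,S/2)$-columns. The average of $\operatorname{etr}(-2B^TH)$ is $\operatorname{etr}(SHH^T)$. The average of the last factor in (4.3) is $|I-S(I+S)^{-1}|^{-k/2}=|I+S|^{k/2}$. Tonelli's theorem yields

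$$E\big(\operatorname{etr}(-S(U-HH^T))\big)=|I+S|^{-(\nu-k)/2},\qquad S>0.$$

Every Lt is log-convex, so $\nu\ge k$. Thus this Lt is bounded on $S>0$, which implies $U-HH^T\ge0$ almost surely. Now (G) gives $\nu-k\in\mathcal W_r$. □

**Theorem 2.** Let $0\le k<d$ and $p\ge p_{d-k,k}$. The values admissible for all $p$-dimensional pairs with $\Sigma>0$, $d(\Sigma,\Delta)\le d$ and $\operatorname{rank}\Delta\le k$ are exactly

$$\{k,k+1,\dots,d-1\}\cup[d-1,\infty).$$

**Proof.** These values are admissible by the Gaussian construction and theorem 1.

For the converse put $r=d-k$. Independent central coordinates can be appended without increasing the order, so we may assume $p=p_{r,k}$. Take $(A,N)$ from (4.2), numbered so that $a_j=e_j$ for $j\le r$. Put $b_j=e_j$ for $j\le r$ and $b_j=\varepsilon a_j$ for $j>r$, where $\varepsilon>0$.

Let $L$ be the lower triangular matrix with the elements $a_i^Tb_j$, $i\ge j$. It is non-singular, and $\Sigma_\varepsilon=LL^T\to AA^T$ as $\varepsilon\to0$. In the rows $j,\dots,p$, the first $j$ columns of $\Sigma_\varepsilon$ are linear combinations of the columns of $A$. Hence $d(\Sigma_\varepsilon,NN^T)\le r+k=d$.

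A value admissible for all these pairs belongs to $k+\mathcal W_r$ by lemma 1(a) and lemma 3. This is the asserted set. □

## 5. Distributions with "m-Factorial" Covariance Matrices

We first admit arbitrary signs.

**Theorem 3.** Let $m\ge1$ and $k\ge0$.

(a) Suppose that $\operatorname{rank}(\Sigma-V)\le m$ for some real diagonal matrix $V$ and that $\operatorname{rank}\Delta\le k$. Then every $\nu\ge m+k$ is admissible.

(b) Let $m=m_++m_-$ and $\nu\notin k+\mathcal W_m$. Then $\nu$ is inadmissible for some $\Delta$ of rank $k$ and some $\Sigma=V+AA^T>0$ of dimension $p_{m,k}+m_-$. Here $V>0$ is diagonal and $A$ has $m_+$ real and $m_-$ pure imaginary columns.

(c) For $m=1$, $k=0$ and an imaginary column, the bound in (a) cannot be lowered.

**Proof.** (a) The block of $\Sigma$ in the rows $j,\dots,p$ and the columns $1,\dots,j$ differs from the corresponding block of $\Sigma-V$ in at most one element. Hence $d_j\le m+1+k$, and theorem 1 applies.

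(b) Take $(A_0,N)$ from (4.2) with $r=m$. By lemma 1(a) and lemma 3, $\nu$ is inadmissible for $(\varepsilon I+A_0A_0^T,NN^T)$ with some $\varepsilon>0$. This settles the case $m_-=0$. Otherwise write $A_0=(A_1,A_2)$ with $m_+$ and $m_-$ columns, and put

$$\Sigma_1=V_1+FF^T,\qquad V_1=\begin{pmatrix}\varepsilon I&0\\0&-I_{m_-}\end{pmatrix},\qquad F=\begin{pmatrix}A_1&A_2\\0&\lambda I_{m_-}\end{pmatrix}.$$

The Schur complement of the lower right block of $\Sigma_1$ is $\varepsilon I+A_1A_1^T-A_2A_2^T/(\lambda^2-1)$. Thus $\Sigma_1>0$ for large $\lambda$. With $NN^T$ bordered by zeros, the previous pair is a margin, so $\nu$ is still inadmissible.

For large $\lambda$, the matrix

$$J=I_m+F^TV_1^{-1}F=I_m+\varepsilon^{-1}A_0^TA_0-\lambda^2\operatorname{diag}(0,I_{m_-})$$

has $m_+$ positive and $m_-$ negative eigenvalues. With $Q=V_1^{-1}F$, which has rank $m$, we have $\Sigma_1^{-1}=V_1^{-1}-QJ^{-1}Q^T$. Apply lemma 1(c) with $T_0=\tau I$, and put $V=(V_1^{-1}+\tau I)^{-1}$. The new covariance matrix is

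$$(V^{-1}-QJ^{-1}Q^T)^{-1}=V+VQ\,(J-Q^TVQ)^{-1}Q^TV.$$

For large $\tau$ we have $V>0$, and $J-Q^TVQ$ has the signature of $J$. The rank of the non-centrality matrix is unchanged.

(c) Three unit vectors in $\mathbb R^2$ at angles of $120°$ are the rows of a complete $A_0$ with $r=2$ and $k=0$. With $\mathbf 1=(1,1,1)^T$,

$$\varepsilon I+A_0A_0^T=(\tfrac32+\varepsilon)I-\tfrac12\mathbf 1\mathbf 1^T.$$

By lemma 1(a) and lemma 3, each $\nu<1$ is inadmissible for small $\varepsilon$. □

The bound in (a) does not depend on the numbering. Therefore corollary 1 holds for every partition of the coordinates of such a $\Sigma>0$ if $\nu\ge m$. For $m=1$ and $k=0$, part (a) corresponds to the existence of Kingman's random walks [8] in every real dimension $\nu\ge1$.

Now let $\mathcal F(p,m,k)$ be the class of $p$-dimensional pairs with $\operatorname{rank}\Delta\le k$ and $\Sigma=V+AA^T$, where $V\ge0$ is diagonal and $A$ is a real $(p\times m)$-matrix.

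**Theorem 4.** Let $m\ge1$ and $k\ge0$.

(a) If $p\ge p_{m,k}$, the values admissible for $\mathcal F(p,m,k)$ are exactly those in $k+\mathcal W_m$.

(b) If $p<p_{m,k}$, every $\nu\ge m+k-2$ is admissible for $\mathcal F(p,m,k)$.

(c) If $m\ge2$ and $p_{m-1,k}\le p<p_{m,k}$, the values admissible for $\mathcal F(p,m,k)$ are exactly those in $k+\mathcal W_{m-1}$.

The necessity in (a) and (c) also holds for the subclass with $\Sigma>0$.

The main assertion is (b). In the interval $m+k-2<\nu<m+k-1$ the underlying Wishart distribution does not exist in general. We integrate its formal density along lines on which all observed coordinates are constant, and show that the result is positive. Moving along such lines is the idea behind the rank bound of Barvinok [2] and Pataki [13] for semidefinite programs.

**Proof of theorem 4.** Necessity in (a) and (c) follows from lemma 1(a) and lemma 3. We use (4.2) with $r=m$ or $r=m-1$, add $\varepsilon I$, and append independent coordinates.

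For sufficiency we may assume $V=0$ by lemma 1(b). Write $\Delta=NN^T$ with $k$ columns and put $n=m+k$. The order is at most $\operatorname{rank}(A,N)\le n$. So theorem 1 covers all $\nu\ge n-1$, which together with the integers $\nu\ge k$ proves (a). Part (c) follows in the same way from (b).

If $\operatorname{rank}(A,N)<n$, theorem 1 also proves (b). Hence assume that the rows $w_j^T$ of $(A,N)$ span $\mathbb R^n$. Then $n\le p<p_{m,k}$ implies $m\ge2$, so $n-2$ is an integer not less than $k$. It remains to treat $n-2<\nu<n-1$. With

$$\beta=\alpha-\tfrac12(n+1),$$

this is the interval $-\frac32<\beta<-1$.

Let $\mathcal X$ be the affine space of the symmetric matrices

$$X=\begin{pmatrix}U&H\\H^T&I_k\end{pmatrix},$$

which has dimension $p_{m,k}$. Put $x_j(X)=w_j^TXw_j$. We substitute $U=HH^T+U'$, so that $|X|=|U'|$, and evaluate the Wishart integral over $U'$ and the Gaussian integral over $H$. By (4.1) this gives, for $\beta>-1$,

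$$\int_{X>0}|X|^\beta\exp\Big(-\operatorname{tr}U-\sum_jt_jx_j(X)\Big)dX=c\prod_{i=0}^{m-1}\Gamma\big(\beta+1+\tfrac i2\big)\;\hat g(T;\alpha,AA^T,\Delta). \tag{5.1}$$

The constant $c>0$ is independent of $\beta$ and $T$.

Since $p<\dim\mathcal X$, there is a symmetric matrix $K\ne0$ with vanishing lower right $(k\times k)$-block and with $w_j^TKw_j=0$ for all $j$. It is indefinite, because otherwise $Kw_j=0$ for all $j$ and hence $K=0$.

We decompose $\mathcal X$ into the lines $Y+\mathbb RK$, where $Y$ runs through a transversal hyperplane. The $x_j$ are constant on each line. Let $\mathcal Y$ be the set of those $Y$ whose line meets the cone $X>0$. For $Y\in\mathcal Y$ we have $x_j(Y)\ge0$, and the intersection with the cone is a bounded segment

$$\{X_0+uhK:\ -1<u<1\},\qquad X_0=X_0(Y)>0,\quad h=h(Y)>0.$$

The eigenvalues of $hX_0^{-1}K$ are real. The largest is $1$ and the smallest is $-1$. Denote the others by $\lambda_1,\dots,\lambda_{n-2}$. On the segment,

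$$|X|=|X_0|\,(1-u^2)\prod_{i=1}^{n-2}(1+\lambda_iu),\qquad\operatorname{tr}U=\operatorname{tr}U_0+\lambda_0u,$$

with a real number $\lambda_0=\lambda_0(Y)$.

For $-1<\beta<0$ we insert into (5.1) the two formulas

$$(1+\lambda_iu)^\beta=\frac1{\Gamma(-\beta)}\int_0^\infty z^{-\beta-1}e^{-z(1+\lambda_iu)}\,dz,$$

$$\int_{-1}^1(1-u^2)^\beta e^{-u\zeta}\,du=\frac{\sqrt\pi\,\Gamma(\beta+1)}{\Gamma(\beta+\frac32)}\;{}_0F_1\big(\beta+\tfrac32;\tfrac14\zeta^2\big).$$

All integrands are positive, so the order of integration may be changed. The factor $\Gamma(\beta+1)$ cancels, and we obtain

$$C(\beta)\,\hat g(T;\alpha,AA^T,\Delta)=\int_{\mathcal Y}\exp\Big(-\sum_jt_jx_j(Y)\Big)\rho_\beta(Y)\,dY. \tag{5.2}$$

Here, with a constant $c'>0$,

$$C(\beta)=c'\,\Gamma(-\beta)^{n-2}\,\Gamma\big(\beta+\tfrac32\big)\prod_{i=1}^{m-1}\Gamma\big(\beta+1+\tfrac i2\big),$$

$$\rho_\beta(Y)=h\,|X_0|^\beta e^{-\operatorname{tr}U_0}\int_{(0,\infty)^{n-2}}{}_0F_1\Big(\beta+\tfrac32;\tfrac14\big(\lambda_0+\textstyle\sum_i\lambda_iz_i\big)^2\Big)\prod_iz_i^{-\beta-1}e^{-z_i}\,dz_i .$$

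For $n=2$ there is no integration over $z$. The function $\rho_\beta$ takes values in $[0,\infty]$ for every $\beta>-\frac32$.

It remains to extend (5.2) to $-\frac32<\beta<0$. Fix $T$. The left side is real-analytic in $\beta$ on this interval. On the right side we expand ${}_0F_1$ into its series. Then $\beta$ enters only through the exponentials $|X_0|^\beta\prod_iz_i^{-\beta}$ and through products of the factors

$$\frac1{\beta+\frac32+l}=\int_0^\infty e^{-\beta s}e^{-(3/2+l)s}\,ds,\qquad l=0,1,\dots$$

All remaining factors are non-negative. By Tonelli's theorem, the right side of (5.2) is therefore, for all $\beta>-\frac32$, the Lt in $\beta$ of one positive measure on $\mathbb R$. It is finite and equal to the left side on $(-1,0)$. By (L), the identity holds on $(-\frac32,0)$.

On this interval $C(\beta)>0$. So (5.2) represents $\hat g$ as the Lt of a positive measure on $[0,\infty)^p$, and $T=0$ shows that its mass is one. □

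## 6. Unrestricted Covariance Matrices

Let $\nu^*(p,k)$ be the least number $\nu_0\ge0$ such that every $\nu>\nu_0$ is admissible for all $p$-dimensional pairs with $\Sigma>0$ and $\operatorname{rank}\Delta\le k$.

**Theorem 5.** For $0\le k\le p-1$,

$$\Big[\sqrt{2p+(k+\tfrac12)^2}-\tfrac32\Big]\ \le\ \nu^*(p,k)\ \le\ \Big[\frac{p+k-1}2\Big],$$

and $\nu^*(p,p)=p-1$. The two bounds coincide for $k\ge p-2$, for all $p\le3$, and for $(p,k)=(4,0),(5,1),(6,0)$.

**Proof.** For every pair,

$$d_j\le\min(p-j+1,\ j+k)\le\tfrac12(p+k+1).$$

Theorem 1 gives the upper bound, also for $k=p$.

For $k\le p-1$ let $r\ge1$ be maximal with $p_{r,k}\le p$. This inequality is equivalent to $(r+k+\frac12)^2\le2p+(k+\frac12)^2$. Theorem 2 with $d=r+k$ gives $\nu^*\ge r+k-1$, which is the lower bound.

Finally, $\nu^*(p,p)\ge\nu^*(p,p-1)=p-1$. The listed cases follow by inserting the values. □

The smallest undecided cases are $(p,k)=(4,1)$ and $(5,0)$, where the interval $1<\nu<2$ is in question. The second is the first case of the open question in [16]. Theorem 4 settles both, except for one sign pattern.

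We use Reiersøl's theorem in the form given in [12]. A matrix $\Sigma>0$ has a representation $V+AA^T$, with diagonal $V\ge0$ and real $A$ of rank at most $p-2$, unless all elements of $D\Sigma^{-1}D$ are positive for some $D=\operatorname{diag}(\pm1,\dots,\pm1)$.

**Corollary 2.** Let $\Sigma>0$, and suppose that no such matrix $D\Sigma^{-1}D$ has only positive elements. If $p=5$ and $\Delta=0$, or if $p=4$ and $\operatorname{rank}\Delta\le1$, then every $\nu\ge1$ is admissible.

**Proof.** Apply theorem 4(b) with $m=p-2$. In both cases $m+k-2=1$. Moreover, $5<p_{3,0}=6$ and $4<p_{2,1}=5$. □

The exceptional sign pattern is not decided here.

## 7. The Extension to the Diagonal of a Non-Central Complex Wishart Matrix

Let $\Sigma\ge0$ and $\Delta\ge0$ be Hermitian, and compute the order with complex ranks. The number of degrees of freedom in (1.1) is now $\alpha$.

**Theorem 6.** The function (1.1) is the Lt of a probability measure for every $\alpha>0$ with $\alpha\ge d(\Sigma,\Delta)-1$.

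Furthermore, let $0\le k<d$, $r=d-k$ and $p\ge r^2+2rk$. The values $\alpha>0$ admissible for all $p$-dimensional Hermitian pairs with $\Sigma>0$, order at most $d$ and $\operatorname{rank}\Delta\le k$ are exactly those in $\{k,\dots,d-1\}\cup[d-1,\infty)$.

**Proof.** We replace transposes by adjoints. In lemma 2 the $\xi_i$ become standard circular complex normal variables, and $\eta$ has the shape $\alpha-q$. The proof of theorem 1 is then unchanged. The integers $\al\!\ge k$, where $\al=\alpha$, are admissible by the Gaussian construction.

For the converse we add to (4.2) the rows $(e_i+\sqrt{-1}\,e_l;0)$, $i<l$, and $(e_i;\sqrt{-1}\,f_s)$. The resulting $r^2+2rk$ rows form a complete pair for Hermitian $S$ and complex $B$.

In the proof of lemma 3 we replace $2B^TH$ by $B^*H+H^*B$ and average over independent $CN_r(0,S)$-columns. This gives the Lt $|I+S|^{-(\alpha-k)}$ for $U-HH^*$. Hence $\alpha-k\in\mathcal W_r$ by (G). The approximation by non-singular matrices in the proof of theorem 2 applies as before. □
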